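# Optimization of Random Forests: How Feature Subsampling Determines the Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the prediction of a tree ensemble is NP-hard. We show that random forests are easier because of how they are trained. Suppose each split is chosen from $m$ random candidates among $n$ variables, the trees have depth at most $d$, and predictions lie in $[0,1]$. For variables with $K$ levels, we maximize the expected prediction to within $\varepsilon$ using $n\cdot K^{O(md^2/\varepsilon^2)}$ operations and calls to the training procedure. This holds for every data set and every splitting criterion, and the exponent does not involve $n$. Numeric variables cost one more logarithm in the exponent, however many split points they have. Under the Gap Exponential Time Hypothesis, the complexity $K^{\Theta(\min\{n,\,md^2/\varepsilon^2\})}$ is optimal in all five parameters. The exponent $md^2$ is necessary even for Breiman's algorithm on independent observations. We also treat large finite forests and proximity constraints.

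**Key words:** tree ensembles; random forests; approximation schemes; computational complexity.

## 1. Introduction

A random forest predicts a response from $n$ variables by averaging decision trees. Each tree is grown from the top down on a resample of the data. At every node, the training algorithm draws $m$ of the variables at random and must split on one of them. Breiman (2001) used $m=1$ and $m=\lfloor\log_2 n\rfloor+1$, and $m=\lfloor\sqrt n\rfloor$ is a common default. The restriction was introduced to improve predictions.

When the variables are controllable, one wants the setting with the highest prediction. Mišić (2020) proved that this problem is NP-hard for tree ensembles, formulated it as a mixed-integer optimization (MIO) problem, and solved instances from drug design and pricing. His hardness proof uses trees built by hand, whereas every ensemble in his experiments is a trained random forest. This leaves a basic question open: how hard is it to optimize a forest that was trained in this way?

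We answer this question up to constants in the exponent. At accuracy $\varepsilon$, a forest of depth $d$ on categorical variables is as hard as exhaustive search over

$$n^*=\min\{n,\ md^2/\varepsilon^2\}$$

variables. Our contributions are these.

1. **An approximation scheme.** We give an algorithm whose exponent depends on $m$ and not on $n$ (Theorem 1). It assumes nothing about the data or about how the split is chosen among the candidates. Its main step is to guess the leaf of an optimal decision in one tree, and then to regrow parts of that tree with about $n/m$ disjoint candidate sets. A single guess thereby gives information about many variables.

2. **A matching lower bound.** Under the Gap Exponential Time Hypothesis (Gap-ETH), time $K^{\Omega(n^*)}$ is necessary throughout the parameter range (Theorem 2).

3. **A lower bound for Breiman's algorithm.** With bootstrap samples, CART splits and independent observations, time $\exp(\Omega(\min\{md^2,n/m\}))$ is necessary at a fixed accuracy, provided $md^2$ is at most a small multiple of $n$ (Theorem 3).

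4. **Extensions.** The guarantee carries over to sufficiently large finite ensembles (Proposition 1) and to side constraints such as Mišić's proximity constraints (Corollary 1).

For binary variables, fixed $\varepsilon$ and $N$ observations, Theorem 1 gives the following running times.

| Candidates $m$ | Depth $d$ | Time |
|---|---|---|
| $O(\log n)$ | $O(1)$ | polynomial |
| $O(\log n)$ | $O(\log N)$ | $\exp(O(\log n\,\log^2N))$ |
| $\sqrt n$ | $O(\log N)$ | $\exp(O(\sqrt n\,\log^2N))$ |

These are asymptotic results. We report no experiments and do not claim that the algorithm is faster than an MIO solver on instances of current size.

Section 2 discusses related work. Section 3 sets up the model and states the main theorem. Section 4 describes the algorithm, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the electronic companion.

## 2. Literature review

MIO formulations for tree ensembles were introduced by Kantchelian et al. (2016) and Mišić (2020). Mistry et al. (2021) designed a specialized branch-and-bound method. Kim et al. (2024) and Biggs and Perakis (2025) obtained formulations that are ideal for a single tree. Two kinds of approximation have also been analyzed: Mišić truncates the trees, and Biggs et al. (2023) sample a subset of them. Both still require the solution of an MIO problem. We know of no earlier result that uses feature subsampling to bound the cost of optimization.

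The closest algorithmic work concerns dense constraint satisfaction problems. Arora et al. (1999) introduced exhaustive sampling, in which one guesses an optimal solution on a random sample. Later schemes include those of Mathieu and Schudy (2008), Yaroslavtsev (2014), Manurangsi and Raghavendra (2017) and Jain et al. (2019). Bernasconi et al. (2026) give a general framework for polynomials of fixed degree.

A forest can be viewed as a constraint satisfaction problem of arity $d$, but its density may be as low as $m^{-d}$. The exponents of the dense schemes grow at least linearly with the inverse density. At $m=\sqrt n$ and $d=2$ they are therefore no better than enumeration. We use the fact that a fresh candidate set is drawn at every node, and this replaces $m^d$ by $md^2$.

Besides exhaustive sampling, our algorithm borrows two ideas. Its multiplicative update resembles those of Baum and Eagon (1967) and Freund et al. (1997). Its analysis telescopes values along a path, as in the performance difference lemma of Kakade and Langford (2002).

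Our lower bounds build on the birthday repetition of Aaronson et al. (2014). Theorem 2 also uses a random embedding of $\ell_2$ into $\ell_1$, in the tradition of Figiel et al. (1977). Golowich (2026) proved a conditional lower bound for free games with exponent proportional to $\varepsilon^{-2}$. We claim no novelty for that dependence alone. What Theorem 2 adds is the joint dependence on the parameters of a forest.

## 3. Model

### 3.1. Background

The decision $\mathbf x$ lies in $\mathcal X=\prod_{i=1}^n\mathcal X_i$. A *categorical* variable has at most $K$ levels, where $K\ge2$, and its splits ask whether $x_i\in A$. A *numeric* variable ranges over an interval, and its splits ask whether $x_i\le a$. An uncontrollable variable has a one-point domain.

The *cell* of a node is the set of decisions that reach it. It is a product set and may be empty. The root has depth 1. Logarithms are natural unless a base is shown.

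**Definition 1.** An *$(m,d)$-procedure* grows a random tree as follows.

- Each node has a *state* $\sigma$. The state records the node's depth, its cell and any other information, such as a bootstrap sample. The root state is drawn from a fixed distribution.
- At a node of depth at most $d$, a set $S$ of $m$ candidate variables is drawn uniformly. An arbitrary randomized rule is applied to $(\sigma,S)$. It either makes the node a leaf, or chooses a split on a variable in $S$ together with the states of the two children.
- Nodes of depth $d+1$ are leaves. Every leaf has a prediction in $[0,1]$.
- The candidate sets and random bits used at different nodes are independent of each other and of the root state.

We write $\mathrm{Grow}(\sigma,S)$ for a fresh subtree grown from state $\sigma$ with first candidate set $S$. Let $L\ge2$ bound the number of leaves of a tree. One can always take $L=2^d$.

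Breiman's algorithm with a depth limit is an $(m,d)$-procedure once the responses are scaled to $[0,1]$. So are its variants with subsampling, honest estimation, random thresholds or other splitting criteria. Implementations that draw further candidates when the first $m$ admit no split are not covered.

### 3.2. Optimization model

Let $f$ be the random tree. We study the problem

$$Z^*=\sup_{\mathbf x\in\mathcal X}F(\mathbf x),\qquad F(\mathbf x)=\mathbb E f(\mathbf x). \tag{1}$$

The data are fixed, and the expectation is over the randomness of training. A decision is *$\varepsilon$-optimal* if $F(\mathbf x)\ge Z^*-\varepsilon$. Two features of this model need comment.

First, the objective is the infinite forest, which a finite forest estimates by Monte Carlo. Once there are enough trees, the two problems have nearly the same solutions. The next result also allows each tree to depend on its predecessors, as in boosting.

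**Proposition 1.** *Let each of $f_1,\dots,f_T$ be grown by an $(m,d)$-procedure that may depend on the earlier trees. Fix weights $\lambda_t\ge0$ with sum 1, and put $F=\sum_t\lambda_t\mathbb E[f_t\mid f_1,\dots,f_{t-1}]$. Given the trees, $F$ is the objective of an $(m,d)$-procedure.*

*Suppose all the splits that can occur divide $\mathcal X$ into at most $Q$ regions, and $\sum_t\lambda_t^2\le2\varepsilon^2/\log(2Q/\delta)$. Then, with probability at least $1-\delta$, every $\varepsilon$-optimal decision for $F$ is $3\varepsilon$-optimal for $\sum_t\lambda_tf_t$.*

For an ordinary forest on binary variables, $T=O(n/\varepsilon^2)$ trees suffice. For numeric variables split at midpoints of observed values, $T=O(n\log N/\varepsilon^2)$ trees suffice.

Second, the optimizer may call the training procedure, including $\mathrm{Grow}$. Anyone who holds the training data can do so.

There is evidence that such access is needed. Take $m=1$, $d=3$ and a hidden vector $\mathbf s\in\{\pm1\}^n$. Choose one of the four nodes of depth 3 at random, and let $i,j,k$ be the variables on its path. Let $z=s_is_js_k$, flipped with probability $0.1$. Predict 1 at the child of that node whose three answers have product $z$, and 0 at all other leaves. Then $F(\mathbf x)=1/8+(\mathbf x^\top\mathbf s/n)^3/10$, and each tree can be simulated from one noisy parity. Optimizing from $n^{1.4}$ such trees alone would solve a planted parity problem that is widely believed to be hard (see Alekhnovich 2003).

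### 3.3. Theoretical properties

Put $\kappa=\log K$ if all variables are categorical, and $\kappa=\log K+\log(1+70d/\varepsilon)$ otherwise. By *work* we mean the number of arithmetic operations and calls to the training procedure.

**Theorem 1.** *For every $(m,d)$-procedure and every $\varepsilon\in(0,1)$, Algorithm 2 returns an $\varepsilon$-optimal decision with probability at least $2/3$. Its work is*

$$n\cdot L^{O(md\kappa/\varepsilon^2)}.$$

*For categorical variables this is at most $n\cdot K^{O(md^2/\varepsilon^2)}$.*

The success probability can be increased by repetition. For fixed $m,d,K$ and $\varepsilon$, the work is linear in $n$.

Branch-and-bound without cutting planes has no such guarantee. Take binary variables, $m=1$ and $d=2$, and let a tree predict 1 if its two answers differ and 0 otherwise. The ensemble of all $n^3$ equally likely trees has optimum at most $1/2$. Fix any $n/10$ or fewer variables and set the others to $1/2$. In Mišić's linear relaxation, a tree then attains value 1 whenever its variables are free and its root variable is not repeated. The bound is thus at least $0.7-2/n$. Branching on the variables therefore needs $2^{\Omega(n)}$ nodes to close the gap to $0.1$. The same argument applies if each tree has an ideal formulation.

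## 4. Solution method

We first describe a method that is told which leaf a target decision $\mathbf x$ reaches in each of several fresh trees. The number of trees it needs does not grow with $n$. We then remove this help by trying every leaf.

### 4.1. Probing a path

A path contains at most $d$ splits, so it reveals little about $n$ variables directly. However, the target lies in the cell of every node on the path. We can return to those nodes and see what the procedure would have done with other candidates. Let $B=\lfloor n/m\rfloor$, so that $B\ge n/(2m)$.

**Algorithm 1 (Probe).** The input is a root-to-leaf path with states $\sigma_1,\dots,\sigma_h$, including the state of the leaf.

1. Cut $B$ disjoint sets $S_1,\dots,S_B$ of size $m$ from a uniformly random permutation of the variables.
2. Draw $j_1,\dots,j_B$ independently and uniformly from $\{1,\dots,d\}$.
3. For each $b$ with $j_b\le h$, compute $\mathrm{Grow}(\sigma_{j_b},S_b)$.
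4. Return those subtrees whose root is a split.

The returned subtrees have distinct root variables, because the candidate sets are disjoint.

### 4.2. Updating a product distribution

Let $\mathcal X'=\prod_i\mathcal X'_i$ be a finite subset of $\mathcal X$. Let $\pi=\prod_i\pi_i$ be a distribution with full support on $\mathcal X'$, and write $F(\pi)=\mathbb E_{\mathbf X\sim\pi}F(\mathbf X)$. Fix $\beta>0$. For a subtree $\tau$ whose root cell $C=\prod_iC_i$ meets $\mathcal X'$, define

$$W(\tau)=\mathbb E_{\mathbf X\sim\pi}\big[e^{\beta\tau(\mathbf X)}\mid\mathbf X\in C\big].$$

This is computed by one pass up the subtree.

Suppose the root of $\tau$ splits on variable $i$. For $a\in\mathcal X_i'$, let $\tau_a$ be the child subtree to which the value $a$ is sent, and set

$$r_\tau(a)=\begin{cases}W(\tau_a)/W(\tau)&\text{if }a\in C_i,\\ 1&\text{otherwise.}\end{cases}\tag{2}$$

To *update* $\pi$ with a probe, multiply $\pi_i$ by $r_\tau$ for each returned subtree $\tau$, where $i$ is its root variable. All factors are computed from the old $\pi$. Subtrees whose root cell misses $\mathcal X'$ are ignored. Call the result $\pi^+$.

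**Proposition 2.** *For any probe, $\pi^+$ is a product distribution with full support. If $\mathbf x\in\mathcal X'$ and we probe the path of $\mathbf x$ in a fresh tree, then*

$$\mathbb E\log\frac{\pi^+(\mathbf x)}{\pi(\mathbf x)}\ \ge\ \frac{B\beta}{d}\Big(F(\mathbf x)-F(\pi)-\frac\beta8\Big).$$

This inequality explains why $n$ leaves the exponent. Under the uniform distribution, $\log\pi(\mathbf x)\ge-n\kappa$, and it can never exceed 0. With $\beta$ of order $\varepsilon$, each round in which $\pi$ is worse than $\mathbf x$ by $\varepsilon$ raises it by order $n\varepsilon^2/(md)$ in expectation. The two factors of $n$ cancel.

### 4.3. Numeric variables

Probes also tell us which thresholds matter. Run several probes and collect the thresholds at the roots of the returned subtrees. For each numeric variable, these thresholds cut $\mathcal X_i$ into intervals. Let $\mathcal X'_i$ contain one point from each nonempty interval. For categorical variables, let $\mathcal X'_i=\mathcal X_i$.

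We call $\mathcal X'$ the *grid* of the probes. The *representative* $\mathbf x'$ of $\mathbf x$ is the grid point with the same levels and intervals as $\mathbf x$.

**Proposition 3.** *Fix $\mathbf x$ and probe its paths in $k_0$ independent trees. The resulting grid satisfies*

$$\log|\mathcal X'|\le n\log K+n\log(1+k_0/m),\qquad \mathbb E|F(\mathbf x)-F(\mathbf x')|\le4md/k_0.$$

### 4.4. The complete algorithm

Set $\eta=\varepsilon/14$, $\beta=4\eta$ and $k=\lceil md\kappa/\eta^2\rceil$. Set $k_0=\lceil4md/\eta\rceil$, or $k_0=0$ if there are no numeric variables.

**Algorithm 2.** Build a search tree with $k_0+k$ rounds of branching. At each search node before the last level, grow a fresh tree. For every leaf of that tree, probe the path to the leaf and create a child search node.

1. During the first $k_0$ rounds, collect the thresholds found along each branch.
2. After those rounds, let $\pi$ be uniform on the grid of the branch.
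3. In each of the remaining $k$ rounds, draw a decision from $\pi$ and add it to a common list $\mathcal L$. Give each child the update of $\pi$ with that child's probe.
4. Grow $\lceil\log(24|\mathcal L|)/(2\eta^2)\rceil$ fresh trees. Return the member of $\mathcal L$ with the highest average prediction.

### 4.5. Side constraints

Suppose each leaf carries $J$ predictions in $[0,1]$, which define forests $F_1,\dots,F_J$.

**Corollary 1.** *Suppose some $\mathbf x$ satisfies $F_j(\mathbf x)\ge b_j$ for all $j$, and let $s=\lceil2\varepsilon^{-2}\log(10J)\rceil$. With probability at least $2/3$, one can find $\hat{\mathbf x}$ with $F_j(\hat{\mathbf x})\ge b_j-\varepsilon$ for all $j$. The work is $nJ\cdot L^{O(mds^2\log(Ksd))}$.*

The proximity of a decision to an observation is the probability that they share a leaf. To look for novel compounds, Mišić bounds the proximity to all $N$ observations. These constraints have the form above: let a leaf predict 1 when it does not contain the observation. The objective becomes one more constraint, whose level we search over a grid. The $N$ constraints add only a polylogarithmic factor in $N$ to the exponent.

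## 5. Lower bounds

### 5.1. Background

We use the randomized form of Gap-ETH (Dinur 2016, Manurangsi and Raghavendra 2017). It concerns 3-CNF formulas with $v$ variables and $O(v)$ clauses. It asserts that, for some $\delta>0$, no randomized $2^{o(v)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates a $\delta$ fraction of the clauses.

For a graph $G$ with $M$ edges and no isolated vertices, let $\mu(G)$ be the largest fraction of edges in a cut. The linear-size, gap-preserving reductions of Papadimitriou and Yannakakis (1991) give the following standard consequence of Gap-ETH.

> **(H)** There are constants $\Delta\ge2$ and $\gamma>0$ such that no randomized $2^{o(M)}$-time algorithm estimates $\mu(G)$ within $\gamma$ on graphs of maximum degree $\Delta$.

The next two theorems are unconditional reductions from this problem. Their constants depend only on $\Delta$ and $\gamma$.

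### 5.2. General procedures

**Theorem 2.** *There are constants $c,C,\varepsilon_0>0$ with the following property. Let $1\le m\le n$, $d\ge2$, $K\ge2$ and $\varepsilon\le\varepsilon_0$. Let $G$ have maximum degree $\Delta$ and*

$$C\log K\le M\le c\,n^*\log K.$$

*In randomized time $\mathrm{poly}(n,d,K)$, one can construct an $(m,d)$-procedure on $n$ variables with $K$ levels, whose rule runs in polynomial time. With probability at least $0.9$, every $\varepsilon$-optimal decision yields $\mu(G)$ within $\gamma$ in polynomial time.*

Consider any efficiently computable family of parameters, indexed by $M$, with $n^*\log K=\Theta(M)$ and $\log(ndK)=o(M)$. Along that family, (H) rules out time $K^{o(n^*)}\mathrm{poly}(n,d,K)$. The better of Theorem 1 and enumeration takes time $K^{O(n^*)}$, up to polynomial factors. In this sense the complexity of problem (1) is $K^{\Theta(n^*)}$.

### 5.3. Breiman's procedure

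Theorem 2 designs its own splitting rule, so one might hope that the usual rule is easier. On binary variables, *Breiman's procedure* works as follows. It draws a bootstrap sample. At each node it considers the candidates that are nonconstant on the node's sample, and splits on the one that most reduces the squared error. Ties are broken arbitrarily. It stops if there is no such candidate or the depth limit is reached. A leaf predicts its mean response.

**Theorem 3.** *There is a constant $\alpha>0$ with the following property. Let $d\ge2$ and $md^2\le\alpha n$. Let $G$ have maximum degree $\Delta$ and $v$ vertices, where*

$$d^2\le v\le\min\{md^2,\ \alpha n/m\}.$$

*In time $2^{O(d)}n^{O(1)}$, one can sample independent, identically distributed observations with $n$ binary variables and a binary response. With probability at least $0.9$, every $\alpha^3$-optimal decision for Breiman's procedure on these data yields $\mu(G)$ within $\gamma$ in polynomial time.*

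Under (H), the exponent $md^2$ is therefore optimal for Breiman's procedure when $n\ge m^2d^2/\alpha$. For $m=1$, depth $O(\log N)$ and $n\le N$, the complexity at a small fixed accuracy is $N^{\Theta(\log N)}$. For $m=\lfloor\sqrt n\rfloor$, fixed $d\ge2$ and polynomially many observations, it is $2^{\Theta(\sqrt n)}$.

## 6. Conclusion

Feature subsampling controls the cost of optimizing a random forest. For categorical variables we determined this cost up to constants in the exponent, and we showed that the exponent $md^2$ already arises for Breiman's procedure.

Three questions remain. We do not know whether the factor $\log(d/\varepsilon)$ for numeric variables is necessary. For Breiman's procedure, our bounds need not match when $n\ll m^2d^2$. Finally, it would be useful to learn whether probing, with a beam search in place of full enumeration, gives good incumbents for MIO solvers.

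---

# Electronic companion

## EC.1. Proofs

### EC.1.1. Auxiliary results

We use three standard inequalities.

- *Hoeffding's lemma.* If $V\in[0,1]$, then $\log\mathbb Ee^{\beta V}\le\beta\,\mathbb EV+\beta^2/8$.
- *Azuma–Hoeffding.* If the increments of a martingale lie in predictable intervals of lengths $c_t$, it deviates from its mean by $u$ or more with probability at most $2\exp(-2u^2/\sum_tc_t^2)$.
- *McDiarmid.* The same bound holds for a function of independent inputs that changes by at most $c_t$ when input $t$ changes.

The next lemma says that a probe is an unbiased sample of the splits on a path. Subtrees are understood to carry their root states.

**Lemma EC.1.** *Fix $\mathbf x$. Let $f$ be a fresh tree, and let $\mathcal P$ be the collection of its subtrees rooted at the splits on the path of $\mathbf x$. Let $\mathcal R$ be the output of a probe of that path. For every bounded function $g$ of a subtree,*

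$$\mathbb E\sum_{\tau\in\mathcal R}g(\tau)=\frac Bd\,\mathbb E\sum_{\tau\in\mathcal P}g(\tau).$$

*Proof.* Set $g=0$ on subtrees consisting of a single leaf. Let $\bar g(\sigma)=\mathbb E\,g(\mathrm{Grow}(\sigma,S))$ with $S$ uniform, and let $\sigma_1,\dots,\sigma_h$ be the states on the path.

The event $\{j\le h\}$ and the state $\sigma_j$ depend only on the root state and the randomness at depths less than $j$. Given these, the subtree at depth $j\le d$ on the path has the law of $\mathrm{Grow}(\sigma_j,S)$. Hence

$$\mathbb E\sum_{\tau\in\mathcal P}g(\tau)=\sum_{j=1}^d\mathbb E\big[\mathbb I\{j\le h\}\,\bar g(\sigma_j)\big].$$

In the probe, each $S_b$ is uniform and independent of $(f,j_b)$, and $j_b$ is uniform and independent of $f$. Each of the $B$ indices therefore contributes $1/d$ times the right-hand side. ∎

### EC.1.2. Proof of Proposition 1

To realize $F$, draw $t$ with probability $\lambda_t$, store it in the root state, and run the procedure that produced $f_t$.

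For fixed $\mathbf x$, the difference $\sum_t\lambda_tf_t(\mathbf x)-F(\mathbf x)$ is a sum of martingale increments lying in intervals of lengths $\lambda_t$. Apply Azuma–Hoeffding and a union bound over the $Q$ regions. With probability at least $1-\delta$, the difference is at most $\varepsilon$ in absolute value everywhere. Using this bound at the given decision and at a maximizer of the ensemble proves the claim. ∎

### EC.1.3. Proof of Proposition 2

Let $\tau$ have root variable $i$ and root cell $C$. Since $\pi$ and $C$ are products, the law of $X_i$ given $\mathbf X\in C$ is $\pi_i$ conditioned on $C_i$. Conditioning on the outcome of the root split gives

$$\sum_{a\in C_i\cap\mathcal X_i'}\pi_i(a)W(\tau_a)=\pi_i(C_i)\,W(\tau).$$

Thus $\sum_a\pi_i(a)r_\tau(a)=1$. The factors are positive, and each variable is updated at most once. This proves the first claim.

For a subtree $\tau$ whose root cell contains $\mathbf x$ and whose root splits on variable $i$, put

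$$g(\tau)=\log W(\tau_{x_i})-\log W(\tau).$$

Then $|g|\le\beta$. Every subtree returned by the probe has $\mathbf x$ in its root cell, so

$$\log\pi^+(\mathbf x)-\log\pi(\mathbf x)=\sum_{\tau\in\mathcal R}g(\tau).$$

Along the path of $\mathbf x$ in the original tree $f$, the values of $g$ telescope. At the leaf, $W$ equals $e^{\beta f(\mathbf x)}$. Hence, by Hoeffding's lemma,

$$\sum_{\tau\in\mathcal P}g(\tau)=\beta f(\mathbf x)-\log\mathbb E_{\mathbf X\sim\pi}e^{\beta f(\mathbf X)}\ge\beta f(\mathbf x)-\beta\,\mathbb E_{\mathbf X\sim\pi}f(\mathbf X)-\frac{\beta^2}8.$$

Take expectations over $f$ and apply Lemma EC.1. ∎

### EC.1.4. Proof of Proposition 3

Let $t_i$ be the number of thresholds collected for variable $i$, with $t_i=0$ for categorical variables. Then $\sum_it_i\le k_0B\le k_0n/m$. By concavity, $\sum_i\log(1+t_i)\le n\log(1+k_0/m)$. This gives the first bound.

For the second, run one more independent tree and probe. The $k_0+1$ probes are independent and identically distributed, and each supplies at most one threshold for a given variable $i$.

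Suppose the last probe supplies a threshold $a$ that separates $x_i$ from $x_i'$. No earlier threshold separates them, so there are two cases.

- If $x_i\le a<x_i'$, then $a$ is strictly smaller than every earlier threshold that is at least $x_i$.
- If $x_i'\le a<x_i$, then $a$ is strictly larger than every earlier threshold below $x_i$.

On each side of $x_i$, at most one of the $k_0+1$ probes supplies the strictly closest threshold. By symmetry, each case has probability at most $1/(k_0+1)$. Categorical splits never separate $\mathbf x$ from $\mathbf x'$. So the expected number of subtrees in the last probe whose root separates the two points is at most $2n/(k_0+1)$.

Condition on $\mathbf x'$ and apply Lemma EC.1 to the indicator that the root split separates them. The expected number of separating splits on the path of $\mathbf x$ in a fresh tree is at most

$$\frac dB\cdot\frac{2n}{k_0+1}\le\frac{4md}{k_0}.$$

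If there is no such split, both points reach the same leaf. Since predictions lie in $[0,1]$, the second bound follows. ∎

### EC.1.5. Proof of Theorem 1

**Accuracy.** Fix $\mathbf x$ with $F(\mathbf x)\ge Z^*-\eta$. We follow one branch of the search. In the first $k_0$ rounds, take the leaf containing $\mathbf x$. Let $\mathbf x'$ be its representative in the resulting grid. In the remaining rounds, take the leaf containing $\mathbf x'$. All trees and probes use fresh randomness, so Propositions 2 and 3 apply along this branch.

Since $4md/\eta\le k_0\le5md/\eta$, Proposition 3 gives

$$\log|\mathcal X'|\le n\kappa,\qquad\mathbb EF(\mathbf x')\ge Z^*-2\eta.$$

Both statements are immediate if there are no numeric variables.

Let $\pi^0,\dots,\pi^k$ be the distributions along the branch. We have $\log\pi^0(\mathbf x')\ge-n\kappa$ and $\log\pi^k(\mathbf x')\le0$. Summing Proposition 2 over the rounds gives

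$$\frac1k\sum_{t=0}^{k-1}\mathbb E\big[F(\mathbf x')-F(\pi^t)\big]\le\frac{dn\kappa}{B\beta k}+\frac\beta8\le\frac{2md\kappa}{4\eta k}+\frac\eta2\le\eta.$$

The list contains a draw from each of $\pi^0,\dots,\pi^{k-1}$. Therefore the nonnegative variable $Z^*-\max_{\mathcal L}F$ has mean at most $3\eta$. By Markov's inequality, it exceeds $12\eta$ with probability at most $1/4$.

By Azuma–Hoeffding and a union bound, all the averages in step 4 are within $\eta$ of their means, except with probability $1/12$. With probability at least $2/3$, the output thus has value at least $Z^*-14\eta=Z^*-\varepsilon$.

**Work.** The search has at most $2L^{k_0+k}$ nodes, and $k_0=O(k)$. Each node uses at most $1+LB$ calls to the procedure and $n\cdot\mathrm{poly}(L,K,k)$ arithmetic operations. Step 4 takes $|\mathcal L|\cdot\mathrm{poly}(k,\log L)$ operations. Since $K\le e^k$, the total is $nL^{O(k)}$. ∎

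Exact arithmetic is not essential. Rounding the marginals after each round to relative error $\zeta$ changes $\log\pi(\mathbf x')$ by $O(n\zeta)$. This is negligible when $\zeta$ is a small multiple of $\eta^2/(md)$.

### EC.1.6. Proof of Corollary 1

Stack $s$ independent trees by starting a new tree at every leaf of the previous one. The state records the predictions seen so far. If a node becomes a leaf after its candidates have been drawn, first make an arbitrary split on a candidate and ignore the answer. The next tree then starts with a fresh candidate set.

At the end, predict 1 if, for every $j$, the average of the $s$ recorded $j$th predictions is at least $b_j-\varepsilon/2$. Otherwise predict 0. This is an $(m,sd)$-procedure with at most $(2L)^s$ leaves.

Each average deviates from its mean by $\varepsilon/2$ in a given direction with probability at most $e^{-s\varepsilon^2/2}\le1/(10J)$. So a feasible decision has stacked value at least $0.9$. A decision that violates some constraint by more than $\varepsilon$ has stacked value at most $0.1$. Apply Theorem 1 with accuracy $1/2$. ∎

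### EC.1.7. Proof of Theorem 2

We encode $\mu(G)$ as the maximum of a bilinear form. We then build a procedure that evaluates a uniformly random term of the form with constant probability.

Choose a constant $\zeta\in(0,1)$ small in terms of $\gamma$. Let $A=\lceil10/\zeta^2\rceil$, and let $D_0$ be a sufficiently large integer. Put

$$w=\lfloor\log_2K\rfloor,\qquad b=\min\Big\{md^2,\Big\lfloor\frac M{wD_0}\Big\rfloor\Big\},\qquad D=\Big\lfloor\frac M{bw}\Big\rfloor.$$

Taking $C=2D_0$ ensures that $b\ge1$, $D\ge D_0$ and $M/2\le bwD\le M$. Since $M/w\le2cn^*$, the two cases in the definition of $b$ give

$$D\le\max\{2c/\varepsilon^2,\ 2D_0\}.\tag{EC.1}$$

**Step 1: the form.** Choose $bw$ disjoint *blocks* of $D$ edges uniformly at random. Arrange them in $b$ *groups* of $w$ blocks. Denote the endpoints of the $\ell$th edge of block $I$ by $a(I,\ell,+1)$ and $a(I,\ell,-1)$. We call $(I,\ell,s)$ a *half-edge*. Draw a uniform matrix $R\in\{\pm1\}^{AD\times D}$.

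Introduce a sign $u_a$ for each vertex, and a sign $y_{I,t}$ for each block $I$ and each $t\le AD$. Let

$$\Phi(u,y)=\operatorname*{avg}_{I,\ell,s,t}\ s\,R_{t\ell}\,u_{a(I,\ell,s)}\,y_{I,t}.$$

Define $z_I\in\{0,\pm1\}^D$ by $z_{I,\ell}=(u_{a(I,\ell,+1)}-u_{a(I,\ell,-1)})/2$. Its support size $q_I$ is the number of edges of $I$ cut by $u$, and

$$\max_y\Phi(u,y)=\operatorname*{avg}_I\frac{\|Rz_I\|_1}{AD^2}.$$

For a fixed $z$ with support size $q$, we have $\mathbb E\|Rz\|_1=AD(\sqrt{2q/\pi}+O(1))$. By McDiarmid's inequality, a deviation of $\zeta AD^{3/2}$ has probability at most $2e^{-\zeta^2AD/2}\le2e^{-5D}$. There are $3^D$ vectors $z$. So, with probability at least $0.99$, every $u$ satisfies

$$\Big|\sqrt D\max_y\Phi(u,y)-\sqrt{2/\pi}\,\operatorname*{avg}_I\sqrt{q_I/D}\Big|\le\zeta+O(D^{-1/2}).$$

Write $\mu=\mu(G)\ge1/2$. For every $u$, concavity and $M<bw(D+1)$ give $\operatorname{avg}_I\sqrt{q_I/D}\le\sqrt{\mu(1+1/D)}$.

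For a fixed maximum cut, $q_I/D$ has mean $\mu$ and variance at most $1/(4D)$. Hence $\mathbb E|\sqrt{q_I/D}-\sqrt\mu|\le D^{-1/2}$. By Markov's inequality, $\operatorname{avg}_I\sqrt{q_I/D}\ge\sqrt\mu-50D^{-1/2}$ with probability at least $0.98$.

For large $D_0$, we conclude that with probability at least $0.9$,

$$\big|\sqrt D\max\Phi-\sqrt{2\mu/\pi}\big|\le2\zeta.\tag{EC.2}$$

**Step 2: the procedure.** Fix a surjection from the $K$ levels to $\{\pm1\}^w$. A variable then stores $w$ signs, and a split can read any one of them.

Pack the at most $2M$ vertex signs into *vertex registers* of $w$ signs each. For each group and each $t\le AD$, let a *test register* hold the signs $y_{I,t}$ of the $w$ blocks in the group. The number of registers is $H\le(A+3)M/w$, which is at most $n$ for small $c$. Assign $\lfloor n/H\rfloor$ variables to each register as its *copies*. Any remaining variables are idle.

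At each of the first $d_1=\lfloor d/2\rfloor$ depths, choose a uniform candidate and read a uniform one of its $w$ signs. Also draw $o$ uniformly from $\{1,\dots,\Delta\}$. If the sign belongs to a vertex whose $o$th incident edge exists and lies in a block, record that half-edge and the answer.

At each later depth, look for pairs consisting of a record and a candidate that is a copy of a test register in the record's group.

- If there is such a pair, choose one uniformly. Let its half-edge be $(I,\ell,s)$ and its register index be $t$. Read $y_{I,t}$ from the candidate and stop. The prediction is $(1+sR_{t\ell}uy)/2$, where $u$ and $y$ are the two answers. We call this a *test*.
- Otherwise, make an arbitrary split on a candidate and ignore the answer.

If no test occurs, predict $1/2$.

The choices of variables do not depend on the answers, so the probability $\theta$ of a test does not depend on $\mathbf x$. The records are independent and uniform over half-edges and copies. The law of the process is invariant under permuting groups, permuting half-edges within a group, and permuting test variables within a group. Given a test, the tuple $(I,\ell,s,t)$ and the two copies are therefore uniform. Hence

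$$F(\mathbf x)=\tfrac12+\tfrac\theta2\,\Phi(\bar u,\bar y),\tag{EC.3}$$

where $\bar u$ and $\bar y$ average the signs of $\mathbf x$ over copies. Since $\Phi$ is bilinear, $Z^*=\frac12+\frac\theta2\max\Phi$.

**Step 3: a test has constant probability.** Each of the first $d_1$ depths makes a record with probability at least

$$\frac{2bwD}{2Hw\Delta}\ge p_0:=\frac1{2(A+3)\Delta}.$$

Let $\Gamma$ be the number of groups with a record. Then $\Gamma\le\min\{b,d_1\}$ and

$$\mathbb E\Gamma\ge b\big(1-e^{-p_0d_1/b}\big)\ge\tfrac{p_0}2\min\{b,d_1\}.$$

So $\Gamma\ge\frac{p_0}4\min\{b,d_1\}$ with probability at least $p_0/4$.

The test variables of one group make up a fraction at least $AD/(2H)\ge1/(8b)$ of all variables. At least $d/2$ candidate sets remain. They all miss the recorded groups with probability at most $\exp(-\Gamma md/(16b))$. Since $d_1\ge d/3$ and $b\le md^2$, we have $\min\{b,d_1\}\,md/b\ge1/3$. Thus

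$$\theta\ge\theta_0:=\tfrac{p_0}4\big(1-e^{-p_0/192}\big).$$

**Step 4: decoding.** By (EC.3), an $\varepsilon$-optimal decision has $\Phi(\bar u,\bar y)$ within $2\varepsilon/\theta_0$ of $\max\Phi$. By (EC.1), we can choose $c$ and $\varepsilon_0$ so that $2\varepsilon\sqrt D/\theta_0\le\zeta$. By (EC.2), the number $\frac\pi2D\,\Phi(\bar u,\bar y)^2$ is then within $O(\zeta)$ of $\mu$. This error is at most $\gamma$ for small $\zeta$. ∎

### EC.1.8. Proof of Theorem 3

We design data in which a variable becomes an attractive split once a neighboring variable has been used. The forest then evaluates a random edge of $G$ with small constant probability.

In this proof, constants in $O(\cdot)$ depend only on $\Delta$. We choose $\alpha$ sufficiently small at the end.

**Step 1: the data.** Each vertex of $G$ and each edge of $G$ is a *source*. For each edge $e=(a,a')$, create two *links* $(a,e)$ and $(a',e)$, with signs $c(a,e)=1$ and $c(a',e)=-1$. The links form a bipartite graph of maximum degree at most $\Delta$. By König's edge-coloring theorem, they can be partitioned into $\Delta$ matchings.

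Put

$$p=m/n,\qquad q=\lfloor\alpha/(pv)\rfloor,\qquad r=\lfloor\alpha/(pd^2)\rfloor.$$

The hypotheses give $q,r\ge1$. Assign $q$ *vertex variables* to each vertex and $r$ *edge variables* to each edge. This uses $vq+Mr=O(\alpha n)$ variables. Each remaining variable is a *filler* and is its own source.

Give the sources distinct ranks in $\{1,\dots,n\}$, with vertices above fillers and fillers above edges. Let $\omega_s=\alpha^3\,\mathrm{rank}(s)/n^2$, so that $\sum_s\omega_s\le\alpha^3$.

An observation has a sign $\xi_s$ for each source, and each variable equals the sign of its source. The response is $(1+\tilde Y)/2$, where $\tilde Y\in\{\pm1\}$. Draw one of $\Delta+1$ types, each with probability $\rho=1/(\Delta+1)$.

- In type 0, $\xi$ is uniform and $\mathbb E[\tilde Y\mid\xi]=\sum_s\omega_s\xi_s$.
- In type $t\ge1$, $\tilde Y$ is uniform. Given $\tilde Y$, the vector $\xi$ is uniform subject to $\xi_e=c(a,e)\tilde Y\xi_a$ on the links of matching $t$.

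Suppose a set $U$ of sources contains at most one link. Then $\xi_U$ is uniform under every type, and

$$\mathbb E[\tilde Y\mid\xi_U]=\rho\sum_{s\in U}\omega_s\xi_s+\rho\sum_{\text{links }(a,e)\text{ in }U}c(a,e)\,\xi_a\xi_e.\tag{EC.4}$$

**Step 2: the splits.** Call a source *used* at a node if an ancestor splits on one of its variables. Variables of used sources are constant at the node and cannot be chosen.

Suppose the used sources contain no link. By (EC.4), a split on an unused source $s$ reduces the conditional variance of $\tilde Y$ by

- $\rho^2\omega_s^2$, if $s$ is linked to no used source;
- $\rho^2(\omega_s\pm1)^2\ge\rho^2/4$, if $s$ is linked to exactly one used source.

Scores of the first kind differ between sources by at least $\rho^2\alpha^6/n^4$.

Let $\zeta=c_1\rho^2\alpha^62^{-d}n^{-4}$ for a small absolute constant $c_1$. Consider the at most $(2n+1)^d$ cells that fix at most $d$ sources. Call a bootstrap sample *good* if, for each such cell $C$, the sample means of $\mathbb I_C$ and $\tilde Y\mathbb I_C$ are within $\zeta$ of their population values.

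Apply Hoeffding's inequality first to the data and then to the bootstrap. For a suitable $N=O(\zeta^{-2}(d\log n+\log(1/\alpha)))$, with probability at least $0.9$ over the data, the bootstrap sample is good with probability at least $1-\alpha^3$. Fix such data.

The cells covered by (EC.4) have probability at least $2^{-d}$. In a good sample, their mean responses and the scores above are therefore accurate to $O(2^d\zeta)$. So, while the used sources contain no link, the procedure behaves as follows.

- If no candidate is linked to a used source, it chooses an unused source of highest rank among the candidates, when there is one.
- If exactly one candidate is linked to a used source, and to only one, it chooses that candidate.

Also, at any leaf whose used sources contain at most one link, $2f-1$ equals (EC.4) up to $O(\alpha^3)$.

**Step 3: collisions.** Fix $\mathbf x\in\{\pm1\}^n$ and a good sample. Let $S_1,\dots,S_d$ be the candidate sets on the path of $\mathbf x$, extended by fresh sets if the path ends early. They are independent and uniform.

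A *collision* is a tuple $(i,j,i',j')$ in which $j<j'$ are depths and $i,i'$ are variables with linked sources. It *occurs* if $i\in S_j$ and $i'\in S_{j'}$, which has probability $p^2$. The expected number of collisions that occur is

$$\Lambda=2Mqr\,d(d-1)p^2.$$

We have $v\le2M\le\Delta v$, and both $vqp$ and $rpd^2$ lie in $[\alpha/2,\alpha]$. Hence $\alpha^2/8\le\Lambda\le\Delta\alpha^2$.

An occurring collision is *clean* if the following hold.

(a) No other collision occurs.

(b) At every depth in $\{1,\dots,d\}\setminus\{j,j'\}$ that the path reaches, some candidate has an unused source.

(c) If $m\ge2$, then $S_j\setminus\{i\}$ contains an unused filler and no vertex variable.

We claim that, given that a collision occurs, it is clean with probability $1-O(\alpha)$. Under this conditioning the sets remain independent. Any other variable–depth pair appears with probability at most $p$.

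For (a), count the other collisions by what they share with the given one. Those sharing neither variable–depth pair have expected number at most $\Lambda$. Those sharing the pair of the vertex variable contribute at most $\Delta rdp\le\Delta\alpha$. Those sharing the pair of the edge variable contribute at most $2qdp\le2\alpha$.

For (b), at most $d\max\{q,r\}$ variables have used sources. The failure probability is at most $d^2\max\{q,r\}/n\le\alpha$, because $v\ge d^2$.

For (c), another vertex variable appears with probability at most $vqp\le\alpha$. The probability of having no unused filler is at most $(vq+Mr+d)/(n-1)=O(\alpha)$. This proves the claim.

**Step 4: the prediction.** Call a collision *effective* if $m=1$ or its earlier variable $i$ is a vertex variable. Write $c(i,i')$ for the sign of the link between the two sources.

If no collision occurs, the used sources never contain a link, and $2f(\mathbf x)-1=O(\alpha^3)$.

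Suppose a clean collision occurs. By (a), the source of $i$ is unused at depth $j$, and no candidate before depth $j'$ is linked to a used source. Together with (b), this shows that the path reaches depth $j'$.

If the collision is effective, then (c) and the ranks show that $i$ is chosen at depth $j$. At depth $j'$, condition (a) shows that the source of $i'$ is unused and is linked to exactly one used source. It also shows that no other candidate is linked to a used source. So $i'$ is chosen. The used sources at the leaf contain exactly this link, and

$$2f(\mathbf x)-1=\rho\,c(i,i')\,x_ix_{i'}+O(\alpha^3).$$

If the collision is not effective, a filler is chosen at depth $j$. The used sources then never contain a link, and $2f(\mathbf x)-1=O(\alpha^3)$.

Let $V$ be the number of collisions that occur and are not clean. In every remaining case, $V\ge1$ and $V$ counts all the collisions that occur. Thus, in all cases,

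$$\Big|2f(\mathbf x)-1-\rho\sum_{\text{effective, occurring}}c(i,i')\,x_ix_{i'}\Big|\le O(\alpha^3)+2V.$$

By Step 3, $\mathbb EV=O(\alpha\Lambda)=O(\alpha^3)$. Bootstrap samples that are not good contribute another $O(\alpha^3)$. Taking expectations gives, uniformly in $\mathbf x$,

$$2F(\mathbf x)-1=\chi\rho\Lambda\,\Psi(\mathbf x)+O(\alpha^3),\qquad\Psi(\mathbf x)=\frac1M\sum_{e=(a,a')}\bar x_e\,\frac{\bar x_a-\bar x_{a'}}2.$$

Here $\chi=1$ if $m=1$ and $\chi=1/2$ otherwise, and $\bar x_s$ is the average of $\mathbf x$ over the variables of source $s$.

The function $\Psi$ is bilinear in these averages, so it is maximized when they are all $\pm1$. Optimizing over the $\bar x_e$ first shows that $\max\Psi=\mu(G)$. Since $\Lambda\ge\alpha^2/8$, every $\alpha^3$-optimal decision satisfies

$$\mu(G)-O(\alpha)\le\Psi(\mathbf x)\le\mu(G).$$

Choose $\alpha$ so that this error is at most $\gamma$. ∎
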